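\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Stability Proof for Delay-adaptive Control\\ of Nonlinear Systems with Approximate Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the practical stability theorem of Bhan, Krstic and Shi for approximate predictor feedback with an unknown constant delay and a measured actuator state. As in their work, the plant and its exponentially stabilizing nominal feedback satisfy linear growth conditions, and the approximation error, the width of the delay interval and the initial state satisfy a joint smallness condition. We compare the computed prediction with the true future state, which reduces the problem to the delay-free loop with a measurement error. The proof needs no backstepping transformation, no Lyapunov-Krasovskii functional and no restriction on the adaptation gains. It also gives an ultimate bound proportional to the approximation error alone. A second short argument, with restricted gains and gain-dependent bounds, covers delay intervals of any width when the dynamics are globally Lipschitz.
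\end{abstract}

\section{Introduction}
This paper revisits the main theorem of Bhan, Krstic and Shi \cite[Theorem 3]{bks}, which also appears as \cite[Theorem 3]{bksj}. A nonlinear plant is driven through an unknown delay, the delay is estimated online, and the predictor is evaluated with error at most $\epsilon$. Under growth and smallness conditions recalled below, the theorem bounds the state by a decaying term plus residuals in $\epsilon$ and in the width $\Delta$ of the interval known to contain the delay.

The proofs we know, those of \cite{bks,bksj}, pass to a target PDE by backstepping and differentiate a logarithmic Lyapunov-Krasovskii functional. They rely on three lemmas of \cite{bpk}, a reverse Young inequality and a nonlinear comparison theorem. Our starting point is that \emph{the controller predicts $X(t+D)$ with error at most $\epsilon+L\Delta$, whatever the update law does}. Here $L$ is a constant determined by the operating region and the plant. Two uses of Gronwall's inequality and one scalar differential inequality then prove the theorem (Section~\ref{sec:main}).

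The statement in \cite{bks} chooses its comparison functions before the adaptation gains, and Section~\ref{sec:main} proves it in that order. The proof in \cite{bks} lets them depend on the gains, which leaves room for wide delay intervals. So that nothing is lost, Section~\ref{sec:wide} proves this version too, by an integrating factor. We state the decay estimate in the form of \cite{bksj}. The form printed in \cite{bks} follows for each fixed $\Delta>0$ and is false for $\Delta=0$.

\subsection{Predictor feedback and its robustness}
The delay-adaptive design studied here is due to Bresch-Pietri and Krstic \cite{bpk}, who analyzed it with the exact predictor. Approximate predictors for known delays are treated in \cite{kar,kkbook}. Robustness to delay perturbations is shown by Lyapunov methods in \cite{blk} and, for linear plants, by small-gain arguments in \cite{kkrob}. The idea of regarding a prediction error as a measurement error in a delay-free loop is not ours. Findeisen, Gr\"une, Pannek and Varutti \cite{fgpv} use it for discrete-time networked systems. We observe that it suffices for the theorem of \cite{bks}.

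\subsection{Operator learning for predictors}
Neural operator predictors for a known delay were introduced in \cite{bqks}. The closest argument to ours in this line of work is that of \cite{sampling}, for a known delay and sampled measurements. It bounds the state by the error in predicting $X(t+D)$, using a backstepping transformation, and ends with a continuation argument.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the norm of $L^2[0,1]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{khalil}.

\section{Technical background}
\subsection{Delay-adaptive control}
The plant is
\begin{equation}\label{plant}
\dot X(t)=f(X(t),U(t-D)),
\end{equation}
with $X\in\mathbb R^n$, $U\in\mathbb R$ and $f\in C^2$. The unknown delay $D$ lies in $[\underline D,\overline D]\subset(0,\infty)$, and $\Delta:=\overline D-\underline D$. The actuator state
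\[
u(x,t)=U(t+D(x-1)),\qquad x\in[0,1],
\]
is measured. The hypotheses are those of \cite{bks}.

\begin{assumption}\label{a:V}
There are $\kappa\in C^2(\mathbb R^n;\mathbb R)$, $V\in C^1(\mathbb R^n;\mathbb R)$ and $\lambda,C_1,C_2>0$ such that, for all $X$,
\begin{gather*}
V'(X)f(X,\kappa(X))\le-\lambda V(X),\\
|X|^2\le V(X)\le C_1|X|^2,\qquad |V'(X)|\le C_2|X|.
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:growth}
There are $M_1,\dots,M_4>0$ such that, for all $X$ and $U$,
\begin{align*}
|f(X,U)|&\le M_1(|X|+|U|), & |f_X(X,U)|&\le M_2,\\
|\kappa(X)|&\le M_3|X|, & |\kappa'(X)|&\le M_4.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:lip}
On the \emph{box} $\{|X|\le\overline X,\ |U|\le\overline U\}$, where $\overline X,\overline U>0$, the function $f$ is Lipschitz with constant $C_f$.
\end{assumption}

Assumption~\ref{a:V} is the Lyapunov form of exponential stabilizability used in \cite{bks}, where $V$ is part of the design. Forward completeness follows from Assumption~\ref{a:growth}.

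Given an estimate $\breve D(t)\in[\underline D,\overline D]$, the predictor solves
\begin{equation}\label{pred}
P(x,t)=X(t)+\breve D(t)\int_0^x f(P(y,t),u(y,t))\,dy .
\end{equation}
Put $\tilde D=D-\breve D$. The update law of \cite{bpk}, with gains $b,\gamma>0$, is
\begin{equation}\label{update}
\dot{\breve D}=\gamma\operatorname{Proj}\{\breve D,\phi\},\qquad
\phi=-\frac1N\int_0^1(1+x)q_1w\,dx,
\end{equation}
where
\begin{align*}
w(x,t)&=u(x,t)-\kappa(P(x,t)),\\
N(t)&=1+V(X(t))+b\int_0^1(1+x)w(x,t)^2dx,\\
q_1(x,t)&=\kappa'(P(x,t))\,\Phi(x,0,t)\,f(X(t),u(0,t)).
\end{align*}
Here $\Phi(x,y,t)$ is the transition matrix of $dr/dx=\breve D f_X(P,u)r$. The projection equals $\phi$, except that it is zero when $\breve D$ is an endpoint of $[\underline D,\overline D]$ and $\phi$ points outward. Consequently
\begin{equation}\label{proj}
|\tilde D|\le\Delta,\qquad |\dot{\breve D}|\le\gamma|\phi|,\qquad
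\tilde D\dot{\breve D}\ge\gamma\tilde D\phi .
\end{equation}
Sections~\ref{sec:approx} and \ref{sec:main} use only the fact that $\breve D(t)\in[\underline D,\overline D]$.

\subsection{Neural operators}
Neural operators approximate continuous operators uniformly on compact sets \cite{lls}. In \cite[Theorem 2]{bks} this is applied to the map $(X,u,\breve D)\mapsto P$, giving an operator $\hat{\mathcal P}$ that is defined on a compact set of such triples and has error below $\epsilon$. We use only the error bound, as a hypothesis, so the architecture plays no role.

\section{Approximate predictors}\label{sec:approx}
The implemented control is
\begin{equation}\label{control}
U(t)=\kappa(\hat P(t)),\quad
\hat P(t)=\hat{\mathcal P}\big(X(t),u(\cdot,t),\breve D(t)\big)(1).
\end{equation}
We consider any solution of \eqref{plant}, \eqref{update}, \eqref{control} on an interval $[0,T)$, with $T\le\infty$. The initial input on $[-D,0]$ is piecewise continuous and bounded by $\overline U$, the input is continuous on $[0,T)$, and $X,\breve D$ are locally absolutely continuous. As in \cite{bks}, the results are estimates on solutions, and existence is not addressed. By linear growth, $U$ determines $X$ on $[0,T+D)$.

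\begin{assumption}\label{a:eps}
The bound $|\hat P(t)-P(1,t)|\le\epsilon$ holds at each time $t$ such that $|X(t)|\le\overline X$ and $|U|\le\overline U$ on $[t-D,t)$.
\end{assumption}

The proof in \cite{bks} uses this bound at all times. We need it only in the box, and we prove that the box is never left. We make no claim about the invariance of a smaller compact set.

\begin{lemma}\label{lem}
Under Assumption~\ref{a:growth}, for every $t\in[0,T)$,
\begin{multline*}
|P(1,t)-X(t+D)|\\
\le M_1e^{M_2\overline D}\Delta\Big(\sup_{[t,t+D]}|X|+\sup_{[t-D,t)}|U|\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The function $p(x)=X(t+Dx)$ solves \eqref{pred} with $D$ in place of $\breve D$. Subtracting the two equations gives
\[
P-p=\breve D\int_0^x\!\big[f(P,u)-f(p,u)\big]dy-\tilde D\int_0^x\! f(p,u)\,dy .
\]
The first term has norm at most $\overline DM_2\int_0^x|P-p|\,dy$. The second has norm at most $\Delta M_1$ times the sum of the two suprema. Gronwall's inequality gives the claim.
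\end{proof}

\section{Stability analysis under approximate predictors}\label{sec:main}
Define
\[
\Omega(t)=|X(t)|^2+\int_{t-D}^tU(\theta)^2d\theta,\quad
\Gamma(t)=\Omega(t)+\tilde D(t)^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:V}--\ref{a:eps} hold. There exist $\overline\Gamma>0$, $\beta_1^*\in\mathcal{KL}$ and $\alpha_1^*,\dots,\alpha_5^*\in\mathcal K_\infty$, depending only on $\overline X,\overline U,\overline D$ and the constants in Assumptions~\ref{a:V}--\ref{a:lip}, such that the following holds for all $b,\gamma>0$. If $\alpha_2^*(\Delta)<\overline\Gamma$ and
\begin{align}
\epsilon&<\epsilon^*:=(\alpha_1^*)^{-1}\big(\overline\Gamma-\alpha_2^*(\Delta)\big),\label{epsstar}\\
\Gamma(0)&\le\alpha_3^*\big(\overline\Gamma-\alpha_1^*(\epsilon)-\alpha_2^*(\Delta)\big),\label{init}
\end{align}
then $(X,U)$ stays in the box and, for all $t\in[0,T)$,
\begin{align}
\Gamma(t)&\le\alpha_3^*(\Gamma(0))+\alpha_1^*(\epsilon)+\alpha_2^*(\Delta),\label{bound}\\
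\Omega(t)&\le\beta_1^*(\Gamma(0),t)+\alpha_4^*(\Delta)+\alpha_5^*(\epsilon).\label{regul}
\end{align}
The same holds if \eqref{update} is replaced by any rule that keeps $\breve D(t)$ in $[\underline D,\overline D]$.
\end{theorem}

This is \cite[Theorem 3]{bksj} without its restrictions $b>b^*$ and $\gamma<\gamma^*$. Estimate \eqref{regul} bounds the plant state and the actuator norm together. The last sentence of the theorem allows, for instance, an update law that is itself computed from the approximate predictor.

The condition $\alpha_2^*(\Delta)<\overline\Gamma$ is also present in \cite{bks,bksj}, since $\epsilon^*$ is otherwise not a positive number. With our functions it limits $\Delta$ even when the box is large. Section~\ref{sec:example} shows that gain-independent functions cannot give a semi-global result on every delay interval.

In \cite{bks}, the two terms of $\Omega(t)$ are bounded separately, each with only its own initial value inside $\beta_1^*$. The proof below gives $\Omega(t)\le R^2$ for a constant $R$. For fixed $\Delta>0$, the separate bounds therefore follow on adding $R^2s/\Delta$ to $\alpha_4^*(s)$. For $\Delta=0$ they fail (Section~\ref{sec:example}).

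\begin{proof}
Let $R=\min\{\overline X,\overline U/M_3\}$. It suffices to find $K\ge1$, $c>0$ and $a_1,a_2\in\mathcal K_\infty$ such that
\begin{equation}\label{small}
K\Omega(0)+a_1(\epsilon)+a_2(\Delta)\le R^2
\end{equation}
implies that $(X,U)$ stays in the box and
\begin{equation}\label{decay}
\Omega(t)\le K\Omega(0)e^{-ct}+a_1(\epsilon)+a_2(\Delta).
\end{equation}
Indeed, take
\begin{equation}\label{choice}
\begin{gathered}
\overline\Gamma=R^2/K^2,\quad \beta_1^*(s,t)=Kse^{-ct},\quad \alpha_3^*(s)=Ks,\\
\alpha_1^*=\alpha_5^*=a_1,\quad \alpha_4^*=a_2,\quad \alpha_2^*(s)=a_2(s)+s^2 .
\end{gathered}
\end{equation}
Then \eqref{init} implies \eqref{small}, and \eqref{decay} together with $|\tilde D|\le\Delta$ implies \eqref{bound} and \eqref{regul}.

We use $c=\lambda/2$, $a_1(s)=2Ks^2$ and $a_2(s)=2KL^2s^2$, where
\begin{gather*}
L=M_1e^{M_2\overline D}(\overline X+\overline U),\qquad G=C_2C_fM_4/\lambda,\\
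A=C_1(1+M_1^2\overline D)e^{2M_1\overline D},\\
K=2(2+M_3^2\overline D)\max\{Ae^{c\overline D},\,1+G^2\}.
\end{gather*}
Assume \eqref{small}, and set $\delta=\epsilon+L\Delta$ and
\[
m(t)=2A\Omega(0)e^{-ct}+2(1+G^2)\delta^2 .
\]
Then $K(\Omega(0)+\delta^2)\le R^2$, so $m(0)<R^2$.

\emph{Step 1: One delay interval.} For $s\in[t,t+D]$, Assumption~\ref{a:growth} and Gronwall's inequality give
\[
|X(s)|\le e^{M_1\overline D}\Big(|X(t)|+M_1\int_{t-D}^t|U|\,d\theta\Big).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{open}
|X(s)|^2\le V(X(s))\le A\Omega(t),\qquad s\in[t,t+D].
\end{equation}

\emph{Step 2: The delay-free loop.} Call $\tau\in[0,T)$ \emph{good} if $|X|\le R$ on $[0,\tau+D]$ and $|U|\le\overline U$ on $[-D,\tau)$. By \eqref{open}, $0$ is good. Let $\tau$ be good, and put $Z(t)=X(t+D)$. On $[0,\tau]$, Lemma~\ref{lem} and Assumption~\ref{a:eps} give
\[
\dot Z=f(Z,\kappa(\hat P)),\qquad |\hat P-Z|\le\delta .
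\]
For $t<\tau$, both $(Z,\kappa(\hat P))$ and $(Z,\kappa(Z))$ lie in the box. Hence
\begin{align}
\frac{d}{dt}V(Z)&\le-\lambda V(Z)+C_2C_fM_4\,\delta|Z|\nonumber\\
&\le-c\big(V(Z)-G^2\delta^2\big).\label{iss}
\end{align}
Since $V(Z(0))\le A\Omega(0)$ by \eqref{open}, we obtain $|Z(t)|^2\le A\Omega(0)e^{-ct}+G^2\delta^2$. Therefore
\begin{equation}\label{m}
\max\{|Z(t)|^2,|\hat P(t)|^2\}\le m(t)<R^2,\quad 0\le t\le\tau .
\end{equation}

\emph{Step 3: Continuation.} The good times form an interval that contains $0$ and is closed in $[0,T)$. At a good time $\tau$, \eqref{m} gives $|Z(\tau)|<R$ and $|U(\tau)|\le M_3|\hat P(\tau)|<\overline U$. By continuity, slightly later times are good as well. So every $\tau\in[0,T)$ is good.

\emph{Step 4: The estimate.} The function $m$ is nonincreasing. By \eqref{open} and \eqref{m}, $|X(t)|^2\le m(t-D)$ for all $t\in[0,T)$, and $U(\theta)^2\le M_3^2m(\theta)$ for $\theta\ge0$. The initial input enters $\Omega(t)$ only when $t<D$, and it then contributes at most $\Omega(0)\le m(t-D)$. Thus
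\[
\Omega(t)\le(2+M_3^2\overline D)\,m(t-D)\le K\big(\Omega(0)e^{-ct}+\delta^2\big),
\]
which implies \eqref{decay}.
\end{proof}

This completes the proof of the theorem. The same estimates show that, in this regime, the residual in $\Delta$ vanishes in the limit.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, with the functions constructed above and $T=\infty$,
\[
\limsup_{t\to\infty}|X(t)|\le4G\epsilon .
\]
\end{corollary}
\begin{proof}
Let $\ell=\limsup|\hat P-Z|\le\delta$. For large $t$, \eqref{iss} holds with any number greater than $\ell$ in place of $\delta$. Hence $\limsup|X|\le G\ell$ and $\limsup|U|\le M_3(1+G)\ell$. Since $(1+M_3)R\le\overline X+\overline U$, Lemma~\ref{lem} and Assumption~\ref{a:eps} give
\[
\ell\le\epsilon+(1+G)\frac{L\Delta}{R}\,\ell .
\]
By \eqref{small}, $L\Delta/R\le K^{-1/2}\le\frac12(1+G^2)^{-1/2}$. So $\ell\le\epsilon+\ell/\sqrt2$, and $\ell\le4\epsilon$.
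\end{proof}

\section{Stability analysis for wide delay intervals}\label{sec:wide}
We now let the comparison functions depend on the gains, as the proof in \cite{bks} does. This section is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:wide}
Let Assumptions~\ref{a:V}--\ref{a:eps} hold, let $\breve D$ obey \eqref{update}, and let $b>b^*:=\overline DC_2^2C_f^2/(4\lambda)$. There are $\gamma^*,c>0$ and $K_0\ge1$, depending only on $b,\underline D,\overline D,\lambda,C_1,C_2,C_f$ and $M_1,\dots,M_4$, with the following property. For $0<\gamma<\gamma^*$, conditions \eqref{epsstar} and \eqref{init} imply that $(X,U)$ stays in the box and that \eqref{bound} and \eqref{regul} hold, with the choice \eqref{choice} and
\begin{gather*}
\mu=e^{b\Delta^2/(\gamma\underline D)},\qquad K=K_0\mu,\\
a_1(s)=Ks^2,\qquad a_2(s)=K_0\big(e^{bs^2/(\gamma\underline D)}-1\big).
\end{gather*}
\end{theorem}

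If $f$ is globally Lipschitz, none of these functions depends on the box, while $\overline\Gamma=R^2/K^2$ tends to infinity as the box grows. Any delay interval and any bounded set of initial data are then admitted, provided the predictor is accurate on a large enough box.

The functional $N$ and the cancellation in Step 3 below are due to \cite{bpk}. Bounding the parameter error by the projection interval is standard in robust adaptive control \cite{ik}. The simplification is to differentiate the exponential of the functional of \cite{bpk,bks}, which satisfies a \emph{linear} differential inequality.

\begin{proof}
We show that \eqref{small} implies \eqref{decay} and invariance of the box. The symbol $\lesssim$ hides constants that depend only on the quantities listed in the theorem. Put $E=N-1$, $w_0=w(0,t)$ and $w_1=w(1,t)$.

\emph{Step 1: Size estimates.} Apply Gronwall's inequality to \eqref{pred}, once as written and once with $u=\kappa(P)+w$. This gives $\sup_x|P|\lesssim|X|+\min\{\|u\|,\|w\|\}$. Since $\Omega=|X|^2+D\|u\|^2$, it follows that
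\begin{equation}\label{size}
E\lesssim\Omega\lesssim E,\qquad \sup_x|P|^2+\|f(P,u)\|^2\lesssim E .
\end{equation}
Also $|\Phi|\le e^{M_2\overline D}$, so $|q_1|\lesssim|X|+|w_0|$ and
\begin{equation}\label{phi}
N|\phi|\lesssim E+w_0^2 .
\end{equation}

\emph{Step 2: The derivative of $E$.} For $s\in[t,t+D]$, let $Q(s,t)=P((s-t)/D,t)$. Then
\[
Q(s,t)=X(t)+\frac{\breve D(t)}{D}\int_t^sf\big(Q(\sigma,t),U(\sigma-D)\big)d\sigma .
\]
In this equation the input does not depend on $t$. As $X$ and $\breve D$ are locally Lipschitz, so is $Q$, and we may differentiate it in $t$ for almost every $t$. The function $r(x)=Q_t(t+Dx,t)$ solves
\[
r'=\breve Df_X(P,u)\,r+\dot{\breve D}f(P,u),\quad r(0)=\frac{\tilde D}{D}f(X,u(0,t)).
\]
Variation of constants gives $\kappa'(P)r=\tilde Dq_1/D+\dot{\breve D}q_2$, where
\[
q_2=\kappa'(P)\int_0^x\Phi(x,y,t)f(P,u)\,dy,\qquad |q_2|\lesssim\sqrt E .
\]
Now write
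\[
E=V+\frac bD\int_t^{t+D}\!\Big(1+\frac{s-t}{D}\Big)\big[U(s-D)-\kappa(Q)\big]^2ds .
\]
Leibniz's rule and the definition of $\phi$ yield
\begin{align}
\dot E={}&\dot V+\frac bD\big(2w_1^2-w_0^2-\|w\|^2\big)+\frac{2b}{D}\tilde DN\phi\nonumber\\
&-2b\dot{\breve D}\int_0^1(1+x)wq_2\,dx .\label{Edot}
\end{align}
By \eqref{proj} and \eqref{phi}, the last term is $\lesssim\gamma|\phi|E\lesssim\gamma(E+w_0^2)$.

Let $\tau$ be good, in the sense of the previous proof. For $t<\tau$ we have $|w_1|\le M_4\epsilon$ and $\dot V\le-\lambda V+C_2C_f\sqrt V|w_0|$. The condition $b>b^*$ says that the quadratic form $\lambda y^2-C_2C_fyz+(b/\overline D)z^2$ is positive definite. Hence, for some $c>0$,
\[
\dot V-\frac bD\big(w_0^2+\|w\|^2\big)\le-2c\,(E+w_0^2).
\]
Choose $\gamma^*$ so that the last term of \eqref{Edot} is at most $c(E+w_0^2)$. With $C=2bM_4^2/\underline D$, we obtain
\begin{equation}\label{Eineq}
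\dot E\le-cE+C\epsilon^2+\frac{2b}{D}\tilde DN\phi .
\end{equation}

\emph{Step 3: An integrating factor.} Let $h=e^{b\tilde D^2/(\gamma D)}$. By \eqref{proj}, $1\le h\le\mu$ and $\dot h\le-(2b/D)\tilde D\phi\,h$. In the derivative of $hN$ this cancels the last term of \eqref{Eineq}:
\[
\frac{d}{dt}(hN)\le h(-cE+C\epsilon^2)\le-c\,(hN-\mu)+C\mu\epsilon^2 .
\]
At $t=0$ we have $hN-\mu\le\mu E(0)$. Since $E\le hN-1$, integration gives, on $[0,\tau]$,
\[
E(t)\le\mu E(0)e^{-ct}+C\mu\epsilon^2/c+\mu-1 .
\]
By \eqref{open}, \eqref{size} and Assumption~\ref{a:eps}, each of $\Omega$, $|Z|^2$ and $|\hat P|^2$ is $\lesssim E+\epsilon^2$. For a suitable $K_0\ge A$, each is therefore at most half the right side of \eqref{decay}, and so is less than $R^2$ by \eqref{small}. Time $0$ is good because $A\Omega(0)\le R^2$. Step 3 of the previous proof now shows that every time is good.
\end{proof}

\section{An analytical example}\label{sec:example}
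Take $f(X,U)=X+U$, $\kappa(X)=-2X$, $V=X^2$ and the exact predictor. Assumptions~\ref{a:V}--\ref{a:eps} hold on every box and for every $\epsilon$.

\emph{Wide intervals require gain-dependent bounds.} Let $[\underline D,\overline D]=[1,5]$, $D=5$ and $\breve D(0)=1$. For $\gamma=0$, the pair $X=\eta e^{st}$, $U=\eta(s-1)e^{s(t+5)}$ with $\eta\ne0$ solves the closed loop whenever
\[
2e=(1-s)\Big(e^{5s}+2\int_0^1e^{1-y+5sy}dy\Big).
\]
The right side exceeds $e^{5/2}/2>2e$ at $s=1/2$ and vanishes at $s=1$. So there is a root in $(1/2,1)$, and the corresponding solution is unbounded.

Keep its initial data, fix $b$, and let $\gamma\downarrow0$. The equations for $(X,U)$ are linear, with coefficients smooth in $\breve D\in[1,5]$. On each bounded time interval, Gronwall's inequality bounds $X$, $U$ and $\phi$ uniformly in $\gamma$. Hence $\breve D\to1$ uniformly there, and $X$ converges to the unbounded solution. Thus $\sup_t\Gamma(t)\to\infty$, and no bound \eqref{bound} independent of $\gamma$ holds for these data, however large the box. Theorem~\ref{thm:wide} does cover them.

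\emph{The decay term must include the initial input.} Let $\Delta=0$, $X(0)=0$ and $U\equiv\eta$ on $[-D,0)$, with $\eta\neq0$ small. Then $X(D)=\eta(e^D-1)$ for any controller. The separate bound printed in \cite{bks} would give $|X(D)|^2\le\alpha_5^*(\epsilon)$ for all small $\epsilon>0$, which is impossible. The form \eqref{regul}, adopted in \cite{bksj}, avoids this.

\section{Conclusion}
Under its growth and smallness conditions, the stability theorem of \cite{bks,bksj} follows from the robustness of the delay-free loop to a measurement error of size $\epsilon+L\Delta$. This argument uses only the range of the delay estimate. The update law matters when the delay interval is wide, and for that case an integrating factor reduces the analysis to one linear differential inequality. The local result of \cite{bksj} for an unmeasured actuator state is not treated here.

\end{document}
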